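# Counting Dead Ends

Claude

*Autonomous unpublished manuscript*

## A Sharper Meta-Complexity Theorem for CHR with Rule Priorities and Herbrand Equality

**Abstract.** De Koninck's meta-complexity theorem for Constraint Handling Rules with rule priorities charges for every strong prefix firing, adds a logarithmic factor under dynamic priorities, and charges each unification for all the keys and suspended matches it may touch. We reduce all three charges. Let $n$ be the size of the goal plus the number of rules fired. Let $F$ count, under the best join order, the *dead ends*: strong prefix firings that fail to extend to an applicable rule instance. Consider a fixed program whose built-in constraints are Herbrand equality and tests on ground terms, and whose priorities each depend on one head. With constant-time hashing, arithmetic and tests, it can be executed in time $O((n+F)\log n/\log(2+F/n))$. This is $O(F+n^{1+\varepsilon})$ for every fixed $\varepsilon>0$. The bound can be polynomially smaller than the earlier one, and exceeds it by at most a logarithmic factor. For other built-in solvers we obtain a similar bound, plus the cost of solver calls and of rechecking suspended guards.

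## 1 Introduction

Constraint Handling Rules (CHR) is a language of multi-headed rules that rewrite a multiset of constraints (Frühwirth 1998). Its extension CHR$^{\rm rp}$ attaches a priority to each rule (De Koninck et al. 2007). The number of rules fired says little about the running time of such a program, because most of the time may go into finding the next rule instance. A meta-complexity theorem bounds this hidden cost by quantities that can be counted from the rules.

Ganzinger and McAllester (2002) proved such a theorem for Logical Algorithms, a ground language with priorities and deletion. De Koninck (2009) extended it to CHR$^{\rm rp}$ with logical variables and built-in constraints. To our knowledge, that is still the strongest general result for the language. It has three sources of overhead:

- It counts partial matches that could be completed, even if they are never needed.
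- Each partial match of a dynamic priority rule costs logarithmic time.
- Each unification is charged for all the keys and suspended matches in which a variable may occur.

The first and third can each turn a linear derivation into a quadratic bound. The usual remedy for the third, union by size, still costs a logarithmic factor per partial match.

We give an implementation that addresses all three, for programs over Herbrand equality and ground tests, under the assumptions of Section 2.1. Its running time is

$$O\!\left((n+F)\,\frac{\log n}{\log(2+F/n)}\right),$$

where $n$ is the size of the goal plus the derivation length, and $F$ counts only the partial matches that lead nowhere. Once $F\ge n^{1+\varepsilon}$, each of them costs constant amortized time, however many priorities and unifications there are. The implementation need not know $n$, $F$ or a good join order.

The reason is that only $O(n)$ events change the state, whereas partial matches can be far more numerous. We therefore make the events more expensive and the partial matches cheaper. A constraint is indexed under many aliases, so that partial matches are seldom rehashed. Priority queues return whole batches, so that they can use radix sorting.

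**Overview.** Section 2 fixes the language, recalls the known bounds and defines dead ends. Section 3 describes the implementation. Section 4 proves the meta-complexity theorem, extends it to other solvers and compares it with earlier results. Section 5 concludes.

## 2 CHR$^{\rm rp}$ and Its Cost Measures

### 2.1 Syntax and Semantics

We write rules in the intermediate form of De Koninck (2009):

$$p::r\ @\ \pm H_1,\ ?g_1,\ \dots,\ \pm H_l,\ ?g_l\iff C .$$

The heads $H_i$ are CHR constraints, kept ($+$) or removed ($-$). Each guard $g_i$ is a conjunction of built-in constraints on variables of $H_1,\dots,H_i$. The body $C$ contains CHR constraints and built-in constraints. The priority $p$ is a number (*static*) or an arithmetic expression (*dynamic*). We compare priorities as numbers, so the least is the most urgent.

A state consists of a store of CHR constraints with unique identifiers, a built-in store and a propagation history. We look only at states in which the goal, or the last body, has been fully processed. A tuple of distinct stored constraints is an *applicable instance* of $r$ if it matches the heads modulo the built-in store, all guards are entailed, and it has not fired $r$ before.

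Let $\pi(\sigma)$ be the least priority of an applicable instance in state $\sigma$, or $\infty$ if there is none. The priority semantics $\omega_p$ fires any applicable instance of priority $\pi(\sigma)$. A derivation ends when there is no such instance or when the built-in store is inconsistent. Plain CHR is the case in which all priorities are equal.

The program is fixed, and constants in $O$-notation may depend on it. Logarithms have base 2 unless indicated. We assume the following.

- **(A1)** The built-in constraints are equations between finite terms, and *tests* in guards. A test is entailed exactly when its arguments are ground and satisfy a given predicate, such as $<$. Arithmetic in a body is evaluated when the rule fires. Function symbols have bounded arity.
- **(A2)** All variables of a rule's priority occur in its first head.
- **(A3)** We use a random access machine on which a hash table operation, an arithmetic operation and a test each take constant time.

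De Koninck's implementation also assumes (A2) and constant-time hashing. Theorem 2 relaxes (A1).

A *join order* is a choice, for every rule, of an order of the heads and a placement of the guard conjuncts that meets these conditions. A program has a constant number of join orders.

### 2.2 Known Meta-Complexity Results

Fix a finite derivation and a join order. A *prefix instance* of rule $r$ is a tuple $(c_1,\dots,c_i)$ of distinct identified constraints, with $1\le i\le l$. It *holds* in a state if the $c_j$ are stored and match $H_1,\dots,H_i$, the guards $g_1,\dots,g_{i-1}$ are entailed, and the priority evaluates to a number $p$. It is *suspended* if $g_i$ is still undecided. It is a *strong prefix firing* if it holds in some state $\sigma$ with $p\le\pi(\sigma)$.

Theorem 6 of De Koninck (2009) gives the running time

$$O\Big((1+C^{\rm ask})\big(A_s+P_s+(A_d+P_d)\log N\big)+B\,C^{\rm tell}(K+C^{\rm ask}S)\Big).\tag{1}$$

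Here $A_s,A_d$ count asserted constraints and $P_s,P_d$ count strong prefix firings, for static and dynamic priority rules respectively. There are $N$ distinct priorities and $B$ built-in tells. An ask costs $C^{\rm ask}$ and a tell costs $C^{\rm tell}$. Any one variable occurs in at most $K$ join keys and at most $S$ suspended matches. For ground programs, (1) has the form of the Logical Algorithms bound. We write $P=P_s+P_d$.

### 2.3 Dead Ends

**Definition 1 (Dead End).** A prefix instance of priority $p$ is a *dead end* if there is a state $\sigma$ of the derivation in which it holds, $p\le\pi(\sigma)$, and it is not a prefix of any applicable instance of its rule. An instance counts as a prefix of itself.

Let $F_J$ be the number of dead ends under join order $J$, each counted once, and let $F=\min_J F_J$. Let $D$ be the number of rules fired and $|G|$ the size of the goal, and put $n=|G|+D$. We may assume $n\ge2$.

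Every dead end and every fired instance is a strong prefix firing. Hence $F\le P$ and $D\le P$ under every join order. If rules have at most $m$ heads, then $F=O(n^m)$.

## 3 The Implementation

### 3.1 Overview

This section describes a *matcher* for one join order and one integer parameter $\beta\ge4$. The matcher is fed an $\omega_p$ derivation, one firing at a time. At most once in each state, it may be asked to *search*, that is, to return an applicable instance of least priority or report that none exists. The next firing need not be the instance returned. Section 4 uses this freedom to select $\beta$ and the join order.

Equations in guards are eliminated at compile time, by applying their most general unifier to the whole rule. If there is no unifier, the rule is dropped. This preserves the applicable instances. Any prefix instance that holds afterwards also held before, so no dead ends are added. All remaining guards are conjunctions of tests.

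The matcher stores two kinds of objects.

- An *item* is a prefix instance that the matcher has created. It is *complete* if it covers all heads of its rule.
- An *extension* for position $(r,i)$ is a constraint that matches head $H_{i+1}$ of $r$.

The *key* of an incomplete $i$-headed item of $r$, or of an extension for $(r,i)$, consists of $(r,i)$ and the values of the variables shared by $H_{i+1}$ and $H_1,\dots,H_i$. Let $k$ be the largest number of such variables. An item and an extension fit together exactly when their keys are equal.

There are $O(n)$ extensions. Let $Q$ be the number of items created, and put

$$\lambda=1+\log_\beta(n+Q).$$

Note that $\log n=O(\beta\lambda)$.

### 3.2 Terms and Head Matching

Terms are nodes of a directed acyclic graph. A node is a variable or has the form $f(v_1,\dots,v_j)$, with $j=0$ for constants. Nodes are partitioned into *classes* by the least equivalence $\equiv$ that contains the equations told and satisfies

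$$f(u_1,\dots,u_j)\equiv f(v_1,\dots,v_j)\iff u_1\equiv v_1,\dots,u_j\equiv v_j .$$

Two different function symbols in one class mean failure. The occurs check is treated in the proof of Theorem 1. The next lemma is standard congruence closure (Downey et al. 1980; Nieuwenhuis and Oliveras 2007).

**Lemma 1 (Solver).** *While the equations are solvable, two nodes are in one class exactly when a most general unifier makes their terms identical. The classes of $O(n)$ nodes can be maintained in time $O(n\log n)$, with constant-time access to the class of a node. A request to be notified when a class acquires a function symbol, or becomes ground, costs $O(1)$. A request to be notified when two nodes become equivalent costs $O(\log n)$.*

*Proof.* Every unifier gives the same term to equivalent nodes. Hence the graph of classes is acyclic. Assign distinct variables to the classes without a function symbol, and build the terms of the other classes from those of their arguments. This is a most general unifier. By induction on term size, using the right-to-left implication above, it gives different terms to different classes.

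Each node points to its class, and a union relabels the smaller class. Non-variable nodes are hashed by their symbol and argument classes, and an existing node is reused when possible. A union rehashes the parents of relabelled nodes. Any collision causes a further union. If both classes have a function symbol, their arguments are equated. Each node is relabelled $O(\log n)$ times, which gives the time bound.

An equivalence request is stored at both nodes and checked when either is relabelled. The other requests are kept in lists per class, which are concatenated or released on a union. Groundness is detected by letting each non-variable node wait for its arguments in turn. ∎

For each new constraint and each head with its predicate, we wait for the function symbols that the head requires. We then wait for the equalities required by repeated variables. For a first head, we also wait until the priority is ground. This takes $O(1)$ requests. The attempt is abandoned if a wrong symbol appears, the priority is not a number, or the constraint is removed.

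A successful attempt yields a one-headed item or an extension, with a node for each variable of the head. For an extension we also build the *key node* $\mathit{key}_{r,i}(v_1,\dots,v_j)$ from its shared variables. Key nodes are never deleted. Items create no nodes, so there are $O(n)$ nodes in all.

Every new item is *admitted* as follows.

1. It waits until the variables of its last guard are ground, and is discarded if that guard is false.
2. If it is incomplete, it then waits until a key node with an equal key exists.

After this the item is *ready*. The first step costs $O(1)$ per item, and the second is the subject of Section 3.3. All notifications caused by a firing are processed before the next search.

### 3.3 Finding Key Nodes

Rehashing a waiting item whenever one of its classes is relabelled would cost $O(\log n)$ per item. We instead divide each class into named *blocks*, which change more slowly.

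A new node forms its own block. When two classes are united into $X$, their blocks are pooled. Let $L$ be a largest one, where size means number of nodes.

- If $|L|\le|X|/\beta$, then $L$ absorbs all other blocks.
- Otherwise, $L$ absorbs all blocks of size at most $|X|/\beta^2$.

The block $L$ keeps its name, and every node points to its current block.

**Lemma 2 (Blocks).**

*(a) A class has fewer than $\beta^2$ blocks.*

*(b) The block of a given node is absorbed $O(\lambda)$ times.*

*(c) The class of a given node acquires new block names in $O(\beta^2\log n)$ unions.*

*Proof.* After a union, every block has size greater than $|X|/\beta^2$. This proves (a).

In the first case, an absorbed block has size at most $|X|/\beta$ and becomes part of a block of size $|X|$. In the second, it has size less than $|L|/\beta$. Either way, the block of an affected node grows by a factor of at least $\beta$. This proves (b).

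For (c), let $X=X_1\cup X_2$, with the node in $X_1$, and suppose the name of a block of $X_2$ survives. If that block is $L$, it was the largest of fewer than $2\beta^2$ blocks. Otherwise its size exceeds $|X|/\beta^2$. In both cases $|X_2|>|X|/(2\beta^2)$, so $|X|>(1+1/(2\beta^2))|X_1|$. This can happen $O(\beta^2\log n)$ times. ∎

An *address* is a tuple $(r,i,b_1,\dots,b_j)$ in which the $b$'s are block names. Addresses are stored in a hash table.

A key node is *posted* at every address obtained by choosing one block from the class of each argument. It is posted again, at all current such addresses, whenever one of these classes acquires a new block name. Each class keeps a list of the key nodes with an argument in it for this purpose.

An item has just one address, formed by the blocks that contain its own key values. If a key node is posted there, the item has found it. Otherwise the item joins a list at that address, and a later posting releases the list. When one of its blocks is absorbed, a waiting item tries its new address. Each block keeps a list of the items whose addresses mention it.

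**Lemma 3 (Key Lookup).** *An item finds a key node exactly when one with an equal key exists, and the node found has an equal key. The total time is $O((Q+n\beta^{2k+3})\lambda)$.*

*Proof.* If the keys are equal, the item's address is among those at which the key node is posted. Conversely, suppose a key node is posted at the item's address. Each block named there was, at the time of posting, inside the class of the corresponding argument. Blocks stay inside classes and classes only grow, so this is still true. Hence the keys are equal.

By Lemma 2, maintaining the blocks takes time $O(n\beta^2+n\lambda)$. Each item is handled $O(\lambda)$ times, at constant cost. Each key node is posted $O(\beta^2\log n)$ times, at no more than $\beta^{2k}$ addresses. Finally, $\log n=O(\beta\lambda)$. ∎

### 3.4 The Scheduler

The organization into passive and reactivated groups below follows De Koninck (2007; 2009). We use linear lists with intervals, wake items in batches, and extend them depth first.

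Each class of key nodes has a *schedule*, which is a doubly linked list of *entries*. A new key node starts with one dead dummy entry. An extension is an entry that is live until its constraint is removed, and it stays in the list afterwards.

When two classes of key nodes are united, their schedules are *merged* by concatenation. A new extension is appended at the right end, which we treat as a merge with a one-entry schedule. An interval of a list therefore remains an interval forever. An interval is *exhausted* if no live entry of its schedule lies outside it.

Each ready incomplete item has an interval, initially the dummy entry of the key node it found. We maintain the following invariant.

> **(I)** An item has examined every live entry inside its interval, and no entry outside it.

A ready item starts out *awake*. Between searches, all awake items are in a single queue. The other ready items are *asleep* in groups. A *group* is a queue of items of one schedule that share an interval. Each schedule has one *passive* group, whose interval is the whole list. All other groups are *pending*.

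When two schedules merge, each nonempty passive group becomes a new pending group and keeps its interval. The merged schedule gets an empty passive group. A pending group with an exhausted interval can be *retired* by melding it into the passive group. Both operations preserve (I). Pending groups are kept in a binary heap, ordered by the least priority of their items, and are dropped when empty.

Removing a constraint only marks it and its entries. Items containing it stay where they are until they are explored.

**Search.** Repeat the following round.

1. Extract the $\beta$ awake items of least priority, or all if there are fewer, as a sorted sequence $Z$. Let $z$ be the priority of the last one if $|Z|=\beta$, and let $z=\infty$ otherwise.
2. If some pending group $g$ has an item of priority less than $z$, put $Z$ back. Retire $g$ if its interval is exhausted. If it is not, make a *transfer*: move the $2\beta$ least items of $g$, or all if there are fewer, to the awake queue, each with the interval of $g$.
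3. If there is no such group, explore the items of $Z$ in order. If $Z$ is empty, end the search and report that no instance is applicable.

**Exploring an item $x$.**

1. If a constraint of $x$ has been removed, or $x$ is complete and in the propagation history, discard $x$ and return.
2. If $x$ is complete, end the search with answer $x$. Put all items being explored, including $x$, and the rest of $Z$ into the awake queue.
3. While the interval of $x$ is not exhausted, extend it on one side to the nearest live entry $c$, and *examine* $c$. This means that, unless the constraint of $c$ already occurs in $x$, we create the item $xc$ and admit it. If $xc$ is ready, we explore it at once.
4. Put $x$ to sleep in the passive group of its schedule. If the group from which $x$ was last transferred is still pending and has an exhausted interval, retire that group.

These steps preserve (I). Consequently an item examines an entry at most once, and no item is created twice. No pending group is created during a search.

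**Lemma 4 (Correctness).** *In a search in state $\sigma$, every explored item has priority at most $\pi(\sigma)$. An answer is an applicable instance of priority $\pi(\sigma)$. A report that no instance is applicable is correct.*

*Proof.* Consider a moment at which step 3 of a round starts on an item $x\in Z$, or finds $Z$ empty. Let $I$ be an applicable instance. Its one-headed prefix has been created, so it has a longest created prefix $w$.

The item $w$ has not been discarded, since its constraints are stored, its guards hold, and $I$ has not fired. If $w$ is complete, it is therefore awake. If $w$ is incomplete, the next constraint of $I$ is an extension with an equal key. Then $w$ is ready by Lemma 3, and that extension is a live entry of its schedule. By the choice of $w$, this entry has not been examined. By (I), $w$ is not in a passive group.

So $w$ is awake or in a pending group. If $Z$ is empty, there are no awake items and no pending groups, so $I$ cannot exist. Otherwise, $x$ has the least priority among awake items, because the earlier members of $Z$ and the items created from them are no longer awake. Items in pending groups have priority at least $z$. Hence the priority of $x$ is at most that of $I$.

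Items created from $x$ inherit its priority. An answer consists of distinct stored constraints, has passed all matches and guards, and is not in the history. It is therefore applicable. ∎

**Lemma 5 (Number of Items).** *Under join order $J$, we have $Q\le F_J+O(n)$.*

*Proof.* There are $O(n)$ one-headed items. Any other item $y$ is created during a search in some state $\sigma$. It holds in $\sigma$, and its priority is at most $\pi(\sigma)$ by Lemma 4.

Suppose $y$ is a prefix of an applicable instance $I$. We claim that the search ends during the exploration of $y$, and use induction on the number of missing heads. As in Lemma 4, $y$ is ready, so it is explored at once. If it is complete, it is the answer. Otherwise it has examined nothing yet. Unless the search ends earlier in this exploration, $y$ examines the next constraint of $I$ and creates the next prefix of $I$. The induction hypothesis applies to that prefix.

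Thus $y$ is a dead end or one of the at most $m$ prefixes of the answer. There are at most $D+1$ searches. ∎

### 3.5 Priority Queues

Only one-headed items introduce new priorities. All other items copy the priority of an existing item, and the queues exploit this.

**Lemma 6 (Queues).** *Pairwise disjoint queues of items can be maintained at the following amortized costs:*

- *$O(\beta\lambda)$ to create an item with an arbitrary priority;*
- *$O(\lambda)$ to create an item with the priority of a given item, or to insert an item into a queue;*
- *$O(1)$ to meld two queues;*
- *$O(\beta\lambda)$ to extract the $j\le2\beta$ least items of a queue in sorted order.*

*Proof.* **Sorting.** Keep the distinct priorities at the leaves of a B-tree with non-root degrees between $\beta$ and $2\beta$. Each node records its parent and its index among its siblings. A search or insertion costs $O(\beta\lambda)$.

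Every item points to the leaf of its priority. The indices on the path to this leaf form a string of $O(\lambda)$ digits, and the lexicographic order of these strings is the order of the priorities. Radix sorting therefore sorts $O(\beta)$ items in time $O(\beta\lambda)$.

**The item tree.** All items ever created are the leaves of a second tree, in order of priority, after a sentinel of priority $-\infty$. Each priority points to its last leaf in this tree. A new leaf goes after the last leaf of its own priority, or of the preceding priority if its own is new. Siblings are doubly linked.

This tree is a weight-balanced B-tree (Arge and Vitter 2003). The weight of a node is the number of leaves below it. Working upwards after an insertion, we split a node of height $h\ge1$ when its weight reaches $4\beta^h$. Its children have weight less than $4\beta^{h-1}\le\beta^h$, so both parts can be given a weight between $\beta^h$ and $3\beta^h$.

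Thus degrees are at most $4\beta$ and the height is $O(\lambda)$. At least $\beta^h$ insertions occur below a node between its creation and its split. A split that takes time linear in the weight therefore adds only $O(\lambda)$ to the amortized cost of creating an item.

**Bundles.** A *bundle* at a node represents a nonempty set of items below that node and stores the size of this set. At a leaf, the set is that one item. At an inner node, the bundle has a doubly linked list of bundles at children of the node, whose sets partition its own. Several of these may lie at the same child. Each node lists its bundles.

A nonempty queue is a bundle at the root. Two bundles at the same inner node are melded in constant time by concatenating their lists and adding their sizes. An insertion builds a chain of $O(\lambda)$ bundles from the leaf to the root and melds it with the queue. Every bundle pays for its own destruction when it is created.

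When a node splits, each of its bundles is divided according to the side on which its child bundles lie. The nonempty parts replace it in the list that contains it. The bundles at the children represent disjoint nonempty sets, so the time is linear in the weight. Before splitting the root, we add a new root with one bundle for each nonempty queue.

**Extraction.** To extract $j$ items from a bundle of size at most $j$, output all its items and destroy it together with the bundles below it.

For a larger bundle, first meld those child bundles that lie at the same child. Then scan the children in order. Extract whole bundles while they fit into the remaining quota, and recurse into the first one that does not fit if any quota is left. This costs $O(\beta)$ at each node of one path, plus $O(1)$ for each bundle destroyed. Finally, sort the output. ∎

## 4 The Meta-Complexity Result

We first bound the cost of one matcher.

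**Lemma 7 (Matcher Costs).** *Let $a=2k+3$. At every moment, the time used by a matcher is $O((Q+n\beta^a)\lambda)$, where $n$ and $Q$ refer to the work started so far.*

*Proof.* Lemmas 1 and 3 cover the solver, head matching and admission. Creating items costs $O(n\beta\lambda+Q\lambda)$ by Lemma 6.

To find the nearest live entry beside an interval, we keep each maximal run of dead entries as a set that records its endpoints. There are $O(n)$ entries. Relabelling the smaller set in each union gives constant-time queries and total update time $O(n\log n)$.

There are $O(n)$ merges, and hence $O(n)$ pending groups and retirements. Each costs $O(\beta\lambda)$. This includes the heap operations and finding the least item of a group by extraction and reinsertion.

An examination creates an item or meets one of the at most $m$ constraints of the examining item. So there are $O(Q)$ examinations.

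We next show that the number of transfers is

$$T=O(n+Q/\beta).\tag{2}$$

An *awake period* of an item starts when it becomes ready or is transferred. It ends when the item next falls asleep or is discarded. Consider two consecutive transfers from the same pending group $g$. The first moved exactly $2\beta$ items, since $g$ did not become empty. Their priorities are at most the least priority left in $g$, which is less than the value of $z$ at the second transfer.

At that moment, fewer than $\beta$ awake items have priority less than $z$. So more than $\beta$ of the awake periods started by the first transfer have ended.

Each of these periods contains an examination or ends with a discard. Otherwise the item fell asleep with the interval of $g$ unchanged and exhausted. Step 4 of its exploration would then have retired $g$, which rules out the second transfer.

Different transfers start different periods. Hence every transfer except the first of its group accounts for $\beta$ examinations or discards of its own. There are $O(Q)$ of these, which proves (2).

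The number of awake periods is at most $Q+2\beta T=O(Q+n\beta)$. A round that explores a sequence of length $\beta$ without ending the search closes at least $\beta$ periods. A round that explores a shorter sequence without ending the search leaves no awake item and no pending group, so the next round ends it. Together with (2), this gives $O(n+Q/\beta)$ rounds. Each costs $O(\beta\lambda)$ apart from its explorations.

An exploration closes an awake period or is one of at most $m$ interrupted by the end of a search. Apart from the work already counted, it costs $O(\lambda)$. The scheduler therefore takes time $O((Q+n\beta)\lambda)$. ∎

**Theorem 1.** *Under (A1)–(A3), every CHR$^{\rm rp}$ program has an implementation that follows an $\omega_p$ derivation of its goal. If this derivation is finite, the running time is*

$$O\!\left((n+F)\,\frac{\log n}{\log(2+F/n)}\right).\tag{3}$$

*In particular, it is $O((n+F)\log n)$, and it is $O(F+n^{1+\varepsilon})$ for every fixed $\varepsilon>0$.*

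*If all priorities are static, the goal is ground, and bodies contain neither equations nor new variables, then time $O(n+F)$ suffices.*

*Proof.* **Choosing the join order.** We run one matcher for each join order, in round-robin fashion. They share a log of firings. Identifiers and fresh variables are named by their place in the goal or the log, so all matchers agree on them.

A matcher replays the log until it reaches the end, and then searches. It appends its answer, unless the log has grown in the meantime. Execution stops on failure or when a search finds no applicable instance. By Lemma 4, the log is an $\omega_p$ derivation.

No matcher is ever idle, and each receives a constant fraction of the time. It thus suffices to bound the time of the matcher whose join order is best for the derivation finally obtained.

**Choosing $\beta$.** A matcher works in epochs indexed by two powers of two, $U$ and $d$. In epoch $(U,d)$ it starts from the beginning of the log, with empty data structures and

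$$\beta=\max\{4,\lceil U^{1/(ad)}\rceil\}.$$

Let $n'$ be $|G|$ plus the number of firings started in this epoch, and let $Q$ count the items of this epoch. The epoch continues while

$$\text{(i)}\ \ n'+Q\le U\qquad\text{and}\qquad\text{(ii)}\ \ n'\,U^{1/d}\le2U .$$

If the next step would violate (i), the matcher moves to epoch $(2U,1)$. If it would violate only (ii), the matcher moves to $(U,2d)$. Reading the goal counts as the first step. The first epoch is $(2,1)$.

During an epoch, $\lambda\le1+ad$, and $n'\beta^a=O(U)$ by (ii). By Lemma 7, the epoch costs $O(Ud)$.

The parameter $d$ is doubled only when $n'\le U$ and $d<\log U/\log(2U/n')$. Since also $n'\le n$,

$$(2U/n')^2\ \ge\ \max\{2,\,2U/n\}^2\ \ge\ 2+U/n .$$

So every epoch has $d=O(\log U/\log(2+U/n))$. For fixed $U$, the values of $d$ form a geometric sequence, and their epochs together cost $O(U\log U/\log(2+U/n))$.

Let $V\ge n$ be a power of two that bounds $n'+Q$ in all epochs. Then $U\le V$ throughout, and

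$$\log(2+V/n)\le\big(1+\log(V/U)\big)\log(2+U/n).$$

The sum of $U(1+\log(V/U))$ over the powers of two $U\le V$ is $O(V)$. The total time is therefore

$$O\!\left(\frac{V\log V}{\log(2+V/n)}\right).\tag{4}$$

By Lemma 5, we can take $V=\Theta(n+F)$ with $V\ge n+F$. Then $\log V=O(\log n)$, and (3) follows.

If $V\ge n^{1+\varepsilon/2}$, then $\log V/\log(V/n)\le1+2/\varepsilon$. Otherwise $V\log V=O(n^{1+\varepsilon})$. In both cases, (4) is $O(V+n^{1+\varepsilon})$.

**The occurs check.** A separate copy of the solver and of head matching executes each firing as it is logged, in total time $O(n\log n)$. It records the equations told as a term graph. Solvability of such equations over finite terms can be decided in linear time (Paterson and Wegman 1978).

We run this check whenever the time spent on other work reaches a power of two, and once more before halting. The checks add a constant factor. If the equations become unsolvable at time $t$, we discover this by time $O(t)$. We then report failure and ignore the later firings.

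**The ground static case.** Here equal terms share a node, so no classes are ever united. Head matching and key lookup take constant time. There are constantly many priorities, so each queue, and the heap of groups, can be an array of lists with constant-time operations.

Schedules grow only at the right end, and only adjacent runs of dead entries are united. Gabow and Tarjan (1985) show that set union takes linear total time when the elements form a tree that grows by adding leaves and each union follows a tree edge. This applies to our runs.

The scheduler and its counting arguments do not use $\beta\ge4$. We run it with $\beta=1$, without epochs or occurs check. The proof of Lemma 7 then gives time $O(n+Q)=O(n+F)$. ∎

For a common class of programs, the derivation length alone now suffices.

**Corollary 1.** *Assume (A1)–(A3). Suppose every rule has at most two heads, and its guard mentions only variables of its first head. Then the running time is $O(n\log n)$. In the ground static case of Theorem 1, it is $O(n)$.*

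*Proof.* Place each guard after the first head. There are $O(n)$ one-headed prefix instances. A two-headed one that holds is applicable unless it has already fired. So $F=O(n)$. ∎

The heads in this corollary may share variables and contain compound terms. Its first bound also allows unification and dynamic priorities.

We now allow a further built-in solver, under the conventions behind (1). Its asks are monotone. An ask costs $C^{\rm ask}\ge1$. A tell costs $C^{\rm tell}\ge1$ and affects at most that many variables. A guard can change status only when one of its variables is affected, and attaching or detaching a suspended guard takes constant time. Equalities between terms that the solver implies must be told as equations, whose sizes we add to $n$.

**Theorem 2.** *Assume (A2) and (A3), let (A1) be extended by such a solver, and fix a join order $J$. Let $B$ count all tells. Let $S$ bound the number of suspended prefix instances, strong or one-headed, that contain any one variable at a time. There is an implementation whose running time on a finite derivation is, for every fixed $\varepsilon>0$,*

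$$O\big(C^{\rm ask}(n+F_J)+n^{1+\varepsilon}+B\,C^{\rm tell}(1+C^{\rm ask}S)\big).$$

*Proof.* Only the first step of admission changes. An item whose guard is undecided is attached to the variables of that guard. The guard is asked again when one of them is affected. An item with a removed constraint is detached the first time it is woken.

By Lemma 4, every item is one-headed or a strong prefix firing. By Lemma 5, the time $W$ that an epoch spends on asks and tells is therefore

$$O\big(C^{\rm ask}(n+F_J)+B\,C^{\rm tell}(1+C^{\rm ask}S)\big).$$

Lemma 7 holds with $W$ added. Replace condition (i) by $n'+Q+W\le U$, interrupting a solver call if necessary. An epoch still costs $O(Ud)$, so (4) holds with $V$ of the order of the bound on $W$. As shown above, (4) is $O(V+n^{1+\varepsilon})$. ∎

Compared with (1), the parameters $K$ and $\log N$ have disappeared and $P$ has become $F_J$, at the price of the additive term $n^{1+\varepsilon}$.

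### 4.1 Examples

The examples use ordinary CHR$^{\rm rp}$ syntax. Each isolates one source of overhead in (1).

**Example 1 (Summation).**

```
1 :: sum(X), sum(Y) <=> sum(X+Y).
```

For a goal of $v$ numbers, all $v(v-1)$ ordered pairs are strong prefix firings in the first state. Formula (1) gives $O(v^2)$. Corollary 1 gives $O(v)$.

**Example 2 (Graph Contraction).** Vertices are logical variables. Loops and parallel edges are removed after each contraction.

```
1   :: edge(X,Y) \ edge(X,Y) <=> true.
1   :: edge(X,X) <=> true.
T+1 :: contract(T,X,Y) <=> X = Y.
```

With $e$ edges and $e$ contractions, at most $2e$ rules fire. Corollary 1 gives $O(e\log e)$. For a star whose leaves are contracted into its centre, $B=e$ and both $K$ and $S$ are $\Theta(e)$. Formula (1) then gives only $O(e^2)$.

**Example 3 (Greedy Independent Set).** Nodes have distinct ranks, and adjacency is a test.

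```
2*R   :: chosen(Y) \ node(R,X) <=> adjacent(X,Y) | true.
2*R+1 :: node(R,X) <=> chosen(X).
```

The join order starts with `node`. For $v$ nodes, $n=\Theta(v)$ and $F=O(v^2)$, so Theorem 1 gives $O(v^2)$. If the graph has no edges, then $P_d=\Theta(v^2)$ and $N=\Theta(v)$, so (1) gives only $O(v^2\log v)$. This program is ground, so the gain comes entirely from the treatment of priorities.

### 4.2 Comparison with the Earlier Bound

Since $n+F=O(|G|+P)$, bound (3) exceeds (1) on the same derivation by at most a factor $O(\log n)$, once the time to read the goal is included. This loss can occur. For the `leq` program on $v$ variables, De Koninck derives $O(v^3)$, while Corollary 1 gives $O(v^3\log v)$.

The loss can be avoided by running the two implementations side by side and taking the first result. The time is then at most a constant times the smaller of (1) and (3), each maximized over the derivations of the goal.

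### 4.3 Limits to Further Improvement

In the following two models, neither end of (3) can be improved for all programs.

First, suppose tests are available only through an oracle, and consider this rule:

```
1 :: a(K,X), b(K,Y) ==> t(X,Y) | c.
```

Take $v$ values of `K`, each with $q$ constraints of either kind, and make all second arguments distinct. If `t` is always false, then $n=\Theta(vq)$ and $F=\Theta(vq^2)$. A correct implementation must evaluate `t` on all $vq^2$ matching pairs, because making it true on an untested pair would change the result. So $\Omega(F)$ time is needed for every order of magnitude of $F$ between $n$ and $n^2$. This matches (3) when $F\ge n^{1+\varepsilon}$.

Second, suppose the order of priorities can be learned only by comparisons. The rule

```
X :: num(X), next(I) <=> out(I,X), next(I+1).
```

sorts its input and has $F=O(n)$. It needs $\Omega(n\log n)$ comparisons in the worst case, which matches (3) at the other end.

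## 5 Conclusions

Under (A1)–(A3), a CHR$^{\rm rp}$ program can be run in time $O(F+n^{1+\varepsilon})$. The analyst needs to count only rule firings and dead ends, and may do so under any join order. For other solvers, the cost of solver calls and of rechecking guards is added.

### 5.1 Related Work

Prefix firings were introduced by McAllester (2002), who also treats union-find through a smaller-half argument with a logarithmic overhead. Ganzinger and McAllester (2001; 2002) added deletion and priorities. Prefix firings remain in use as a cost model, for instance in Martens et al. (2025). For CHR, Frühwirth (2002) gives a bound whose exponent depends on the number of heads. The later overview by Frühwirth (2015) describes the result derived from Logical Algorithms as the more realistic one.

Simmons and Pfenning (2008) give a cost semantics that avoids charging for all combinations of consumable facts, for a restricted class of linear logic programs. Lazy depth-first matching comes from LEAPS (Miranker et al. 1990) and is standard in CHR systems (Van Weert 2010). Lemma 5 combines it with stored partial matches, so that each dead end is paid for once.

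Several of our tools are adaptations of known ones. Tuning a branching factor to the density of the input goes back to the heaps of Johnson (1977). Our queues combine multi-level buckets (Denardo and Fox 1979), weight-balanced B-trees and the folklore amortization for merging tries. Delaying the absorption of blocks resembles tiered merging in log-structured storage. Kopelowitz (2012) supports single insertions and predecessor queries on subsets of a dynamic order in doubly logarithmic expected time. We reach constant time per item in the dense case by asking only for batches.

Work on dynamic query evaluation, such as Abo Khamis et al. (2024), bounds update time by the size of the database and the structure of the query. Those bounds are incomparable with counts of prefix firings, and do not cover priorities or unification.

### 5.2 Future Work

We do not know whether $O(F+n\log n)$ is attainable in general. It would close the gap between the two cases of Section 4.3. Our implementation is a theoretical construction and has not been built. It keeps every item of the current epoch, so obtaining the same time bound in less space is also open.
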